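# The Size of the Facet Coefficients of Intersections of Continuous Mixing Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the facets of the convex hull of the intersection set of Conforti, Di Summa and Wolsey [6],

$$X^{\mathrm I}=\{(\sigma,r,y)\in\mathbb R^m_+\times\mathbb R^n_+\times\mathbb Z^n_+:\ \sigma_k+r_t+y_t\ge b_{kt},\ 1\le k\le m,\ 1\le t\le n\},$$

where $b$ is rational. Each facet-defining inequality is scaled so that the coefficients of its continuous variables are coprime integers. For $m=1$ these coefficients are known to be at most $n$. We prove that, for $2\le m\le n$ and $n$ large, their largest possible value is $(1+\frac{\log n}{m})^{\Theta(mn)}$. For two sets this is $(\log n)^{\Theta(n)}$. If $m=n$ and the entries of $b$ are multiples of $1/D$, where $3\le D\le n$, the largest value is $D^{\Theta(n)}$. Both lower bounds are attained by sets for which the dual network formulation of [6] is compact.

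**Keywords:** integer programming, mixing sets, facets, orthogonal range searching.

## 1 Introduction

One of the best understood mixed-integer relaxations of lot-sizing is the *continuous mixing set* $X^{\mathrm{CM}}$:

$$\sigma+r_t+y_t\ge b_t,\ \ 1\le t\le n;\qquad \sigma\in\mathbb R_+,\ r\in\mathbb R^n_+,\ y\in\mathbb Z^n_+ .$$

Miller and Wolsey [12] found a compact extended formulation of its convex hull. Van Vyve [15] described the hull in the original space by cycle inequalities. In these, each $r_t$ has coefficient 0 or 1, and $\sigma$ has an integer coefficient between 0 and $n$.

Conforti, Di Summa and Wolsey [6] considered, with $m=n$, the *intersection set* $X^{\mathrm I}$:

$$\sigma_k+r_t+y_t\ge b_{kt},\ \ 1\le k\le m,\ 1\le t\le n \tag{1}$$

$$\sigma\in\mathbb R^m_+,\ r\in\mathbb R^n_+,\ y\in\mathbb Z^n_+ . \tag{2}$$

They gave two extended formulations of $\mathrm{conv}(X^{\mathrm I})$. When $Db$ is integral, the second has $\mathcal O(Dn)$ variables and $\mathcal O(Dn^2)$ constraints. Apart from the equations defining $\sigma$ and $r$, it has a dual network matrix. One may hope to improve this to a description like Van Vyve's, at least when $m$ or $D$ is small. Here we determine how large the coefficients of any description in the original space must be.

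Throughout, $b$ is rational and logarithms are in base 2. The polyhedron $\mathrm{conv}(X^{\mathrm I})$ is full-dimensional, so each facet has a defining inequality

$$\alpha\sigma+cr+qy\ge q_0 \tag{3}$$

that is unique up to scaling. If $(\alpha,c)\neq\mathbf 0$, scale (3) so that the entries of $(\alpha,c)$ are coprime integers, and call the largest of them the *height* of the facet. We leave $q$ out because it reflects the numerical values of $b$ even when $m=n=1$.

Let $\Delta(m,n)$ be the largest height over all $b$. Let $\Delta_D(n)$ be the largest height when $m=n$ and $Db$ is integral. Set

$$\lambda=\lambda(m,n)=m\log\Big(1+\frac{\log n}{m}\Big).$$

We prove that, for all sufficiently large $n$ and with absolute implied constants,

$$\log\Delta(m,n)=\Theta(n\lambda),\qquad 2\le m\le n, \tag{4}$$

$$\log\Delta_D(n)=\Theta(n\log D),\qquad 3\le D\le n. \tag{5}$$

Thus adding a second set raises the height from at most $n$ to $(\log n)^{\Theta(n)}$. The order $n^{\Theta(n)}$, which Alon and Vu [1] established for inverses of general 0/1 matrices, is reached exactly when $m=\Omega(\log n)$. The lower bounds hold for the ratio of two positive entries of $c$, so they do not depend on the scaling. They are attained with $D\le(n+1)^2$, where the formulation of [6] is compact.

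Several related sets have explicit descriptions. Conforti, Gerards and Zambelli [7] described half-integral mixed-integer bipartite covers by path inequalities; (5) shows what happens from the next denominator on. Conforti, Wolsey and Zambelli [8] projected the extended formulation of such covers and obtained the facets of the double mixing set and of the continuous mixing set with flows. Yu and Küçükyavuz [16] recovered Van Vyve's result through $L^\natural$-convexity. For a different family, Minkowski sums of staircase simplices in dimension $d$, Qu and Lee [14] found facet normals with entries of order $3^{d/3}$. We know of no published estimates of $\Delta(m,n)$ for $m\ge2$ or of $\Delta_D(n)$ for $D\ge3$.

Encoding numbers in binary, as in the universality theorem of De Loera and Onn [9], would give only height $2^{\Omega(n)}$. The order in (4) comes from a link with orthogonal range searching, where Chazelle [4] obtained an $\Omega(n\log\log n)$ lower bound from the spectrum of point–rectangle incidence matrices. Large eigenvalues alone do not produce a large coefficient. We use instead an exact identity that multiplies many numbers by a large factor at constant cost per number, and we feed each product into the next multiplication.

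In Sect. 2 we prove the upper bounds. In Sect. 3 we show how to impose linear equations on the coefficients of a facet. Sect. 4 contains the multiplication identity and completes the proof of (4). The lower bound in (5) is proved in Sect. 5.

## 2 Two Upper Bounds on the Height

We write $[n]=\{1,\dots,n\}$, and $e_K$ for the incidence vector of a set $K$. The *direction space* of a polyhedron is the linear space parallel to its affine hull.

Fix a facet $F$ defined by (3) with $(\alpha,c)\ne\mathbf 0$, and a positive integer $D$ such that $Db$ is integral. Let $H\subseteq\mathbb R^{m+n}$ be the hyperplane orthogonal to $(\alpha,c)$. If the rows of an integer matrix $A$ form a basis of $H$, then by Cramer's rule the height of $F$ is at most the largest absolute value of a maximal minor of $A$.

### 2.1 The Equations That Determine a Facet

For $y\in\mathbb Z^n_+$ define

$$P(y)=\{(\sigma,r):(\sigma,r,y)\in X^{\mathrm I}\},\qquad F(y)=\{(\sigma,r)\in P(y):(\sigma,r,y)\in F\}.$$

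If $F(y)$ is nonempty, it is the set of minimizers of $\alpha\sigma+cr$ over $P(y)$.

**Lemma 1.** *The hyperplane $H$ has the following two properties.*

1. *It is spanned by a family of integer vectors whose entries, in each coordinate, have absolute values summing to at most $D$.*
2. *There are $\bar y\in\mathbb Z^n$ and $\theta_1,\dots,\theta_n\in(0,1]$ as follows. For $0\le\theta<1$, put $y^\theta_t=\bar y_t$ if $\theta<\theta_t$ and $y^\theta_t=\bar y_t-1$ otherwise. Then the sets $F(y^\theta)$ are nonempty and their direction spaces span $H$.*

*Proof.* We use the formulation of [5, 6] with all multiples of $1/D$ as fractional parts, and derive it for completeness.

Put $x=(\sigma,-r-y,-y)$ and add an integer coordinate $x_0=0$. Every inequality of $X^{\mathrm I}$ takes the form $x_v-x_w\ge\beta$, with $D\beta$ an integer. Introduce variables $\mu_{vj}$, $0\le j<D$, and extend the notation to $j\in\mathbb Z$ by $\mu_{v,j+D}=\mu_{vj}+1$. Let $Q$ be defined by $\mu_{00}=0$ and

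$$\begin{aligned}
\mu_{vj}&\le\mu_{v,j+1} &&\text{for all } v,j,\\
\mu_{v0}&=\mu_{v,D-1} &&\text{for each integer coordinate } v,\\
\mu_{vj}&\ge\mu_{w,j+D\beta} &&\text{for all } j \text{ and each inequality } x_v-x_w\ge\beta .
\end{aligned}$$

Consider the map $x_v=\frac1D\sum_{j=0}^{D-1}\mu_{vj}$. Averaging the constraints shows that it sends integer points of $Q$ into $X^{\mathrm I}$. Conversely, every $x\in X^{\mathrm I}$ with $Dx$ integral is the image of $\mu_{vj}=\lfloor x_v+j/D\rfloor$. These points have convex hull $\mathrm{conv}(X^{\mathrm I})$, since each $P(y)$ has a totally unimodular matrix.

For $0\le\theta<1$, the rounding $\mu\mapsto\lfloor\mu+\theta\mathbf 1\rfloor$ preserves every constraint of $Q$ and keeps tight constraints tight. Its average over $\theta$ is $\mu$. Hence $Q$ is integral and its image is $\mathrm{conv}(X^{\mathrm I})$.

Let $Q_F$ be the preimage of $F$ in $Q$. Join two variables if a constraint linking them is tight throughout $Q_F$. The direction space of $Q_F$ is spanned by the incidence vectors of the components $W$ of this graph that do not contain $\mu_{00}$. So the direction space of $F$ is spanned by the vectors $d^W$, where $d^W_v=|\{j\in\{0,\dots,D-1\}:\mu_{vj}\in W\}|$.

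Call $W$ *free* if it contains no variable of an integer coordinate. All variables of an integer coordinate lie in one component. Therefore a linear combination of the $d^W$ that vanishes on $y$ involves only free components. It follows that the free vectors $d^W$ span $H$, after a change of sign in the $r$-coordinates. As $\sum_W d^W_v\le D$, this proves 1.

Now choose $\mu$ in the relative interior of $Q_F$ so that different components have different fractional parts. The points $\lfloor\mu+\theta\mathbf 1\rfloor$ lie in $Q_F$, and their $y$-parts $y^\theta$ have the form stated in 2. As $\theta$ grows, the components not containing $\mu_{00}$ increase by one, one component at a time. When a free component $W$ increases, $y^\theta$ does not change. Thus $d^W$ lies in the direction space of some $F(y^\theta)$, which proves 2. □

### 2.2 Dominance Matrices

A 0/1 matrix $M$ is a *$d$-dominance matrix* if there are points $p_t\in\mathbb R^d$ for its columns and $z_i\in\mathbb R^d$ for its rows such that $M_{it}=1$ if and only if $p_t\le z_i$. Since the point sets are finite, some of the $d$ comparisons may equally be taken strict. A *rectangle matrix* is the incidence matrix of axis-parallel rectangles (rows) and points (columns) in the plane.

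*Remark 2.* We use the following elementary facts, where $d\ge1$.

1. A $d$-dominance matrix is also a $(d+1)$-dominance matrix. It remains a $d$-dominance matrix if we transpose it, take a submatrix, or add zero rows and columns.
2. The Kronecker product of a $d$-dominance and a $d'$-dominance matrix is a $(d+d')$-dominance matrix. To see this, concatenate the points.
3. A $3\times3$ block matrix with $d$-dominance blocks is a $9d$-dominance matrix. Use $d$ coordinates for each block, giving very large values to the rows outside the block and very small values to the columns outside it.
4. A rectangle matrix is a 4-dominance matrix. By inclusion–exclusion, it is also a signed sum of four 2-dominance matrices.

Let $\|M\|_*$ be the sum of the singular values of $M$. This norm does not increase on passing to a submatrix, and a square matrix of order $\nu$ satisfies $|\det M|\le(\|M\|_*/\nu)^\nu$. The next lemma is the usual multidimensional divide-and-conquer argument [2]; see [11] for related norm estimates.

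**Lemma 3.** *If a $d$-dominance matrix $M$ has $N\le2^h$ rows and columns in total, then $\|M\|_*\le N\binom{h+d}{d}$.*

*Proof.* We use induction on $h+d$. If $h=0$ the matrix is empty, and if $d=0$ it is an all-ones matrix. The bound holds in both cases.

Otherwise sort the rows and columns together by their last coordinate, with columns first in case of ties. Split the list into two halves of size at most $2^{h-1}$. The two submatrices within the halves contribute at most $N\binom{h-1+d}{d}$ in total. The submatrix of early rows and late columns is zero. The submatrix of late rows and early columns is a $(d-1)$-dominance matrix and contributes at most $N\binom{h+d-1}{d-1}$. Adding these gives the result. □

**Theorem 4.** *If $Db$ is integral, every facet has height at most $D^{m+n-1}$. Furthermore, $\log\Delta(m,n)=\mathcal O(n\lambda)$ for $2\le m\le n$.*

*Proof.* The first statement follows from Lemma 1(1) and Hadamard's inequality, applied to columns.

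For the second, take $(\sigma,r)$ in the relative interior of a set $F(y^\theta)$ from Lemma 1(2). Form the bipartite graph whose edges $kt$ are the constraints (1) tight at this point. The direction space of $F(y^\theta)$ is spanned by the vectors $(e_K,-e_T)$, where $K\cup T$ is a component on which all variables are positive.

If $c_t=0$, then $r_t$ can be increased within $F(y^\theta)$, so $t$ is isolated. If $c_t>0$, then $r_t=\max\{0,\max_k(b_{kt}-y^\theta_t-\sigma_k)\}$. Hence either $K=\emptyset$ and $|T|=1$, or $T$ is the disjoint union over $k\in K$ of the sets

$$T_k=\{t:\ c_t>0,\ \ b_{kt}-y^\theta_t>\sigma_k,\ \ k\text{ is the first index } l \text{ maximizing } b_{lt}-\sigma_l\}.$$

Choose $\nu=m+n-1$ such vectors forming a basis of $H$, and let $A$ have them as rows. Each row has its own $\theta$, $\sigma$ and $K$.

Fix $k$ and consider the matrix that has a 1 in column $t$ of a row when $k\in K$ and $t\in T_k$. The last condition in the definition of $T_k$ consists of $m-1$ comparisons of $b_{kt}-b_{lt}$ with $\sigma_k-\sigma_l$. The middle condition splits into two exclusive cases:

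$$\theta<\theta_t\ \text{ and }\ b_{kt}-\bar y_t>\sigma_k;\qquad\qquad \theta\ge\theta_t\ \text{ and }\ b_{kt}-\bar y_t+1>\sigma_k .$$

The conditions $k\in K$ and $c_t>0$ only introduce zero rows and columns. So this matrix is the sum of two $(m+1)$-dominance matrices, each with $\nu+n\le2\nu$ rows and columns.

Apart from the entries covered by these $2m$ matrices, each row of $A$ has at most $m$ nonzero entries, all $\pm1$. With $h=\lceil\log 3n\rceil$, Lemma 3 gives

$$\|A\|_*\le5m\nu\binom{h+m+1}{m+1}\le 5m\nu\Big(2e\big(1+\tfrac{\log n}{m}\big)\Big)^{m+1}.$$

If $m\le\log n$, it follows that every maximal minor is at most $2^{\mathcal O(n\lambda)}$ in absolute value. If $m>\log n$, then $\lambda\ge\log n$ and Hadamard's bound $(2n)^n$ suffices. □

## 3 Facets with Prescribed Coefficients

Let $a=(a_1,\dots,a_p)$ be a vector of positive integers. We say that $a$ *occurs* in an intersection set if some facet (3) has $(c_1,\dots,c_p)$ equal to a positive multiple of $a$. This property is preserved when zero rows or columns are added to $b$, since that takes the product of the hull with an orthant.

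A homogeneous linear system *defines* $a$ if the projection of its solution space onto the first $p$ variables is the line spanned by $a$. By writing each of the other variables as a difference of two variables, we can ensure that there is a nonnegative solution beginning with $a$.

For $S\subseteq[n]$ let

$$P_S=\{(\sigma,r)\ge\mathbf 0:\ \sigma_k+r_t\ge b_{kt},\ k\in[m],\ t\in S\}.$$

If all $b_{kt}\le1$, then $P_S=P(\mathbf 1-e_S)$.

**Lemma 5.** *Suppose that all $b_{kt}\le1$. Let $S_1\subseteq\dots\subseteq S_J\subseteq[n]$, and let $(\alpha,c)\ge\mathbf 0$ with $c_1>0$. Then some facet has continuous coefficients $(\alpha',c')$ such that $c'_1>0$ and, for each $j$, the function $\alpha'\sigma+c'r$ is constant on the minimizers of $\alpha\sigma+cr$ over $P_{S_j}$.*

*Proof.* The function $\phi(S)=\min\{\alpha\sigma+cr:(\sigma,r)\in P_S\}$ is nondecreasing and $\phi(\emptyset)=0$. To see that it is submodular, take optimal points $(\sigma,r)$ for $S$ and $(\sigma',r')$ for $S'$, with $r$ and $r'$ vanishing outside $S$ and $S'$ respectively. Let $\hat r_t=\max\{r_t,r'_t\}$ for $t\in S\cap S'$, and $\hat r_t=0$ otherwise. Then

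$$(\min\{\sigma,\sigma'\},\ \hat r)\in P_{S\cap S'},\qquad(\max\{\sigma,\sigma'\},\ r+r'-\hat r)\in P_{S\cup S'},$$

and the total cost is unchanged.

Order $[n]$ so that each $S_j$ is an initial segment. Let $q_t\ge0$ be the increase of $\phi$ when $t$ is added to its predecessors. By the greedy theorem of Edmonds [10], $\sum_{t\in S}q_t\le\phi(S)$ for all $S$, with equality on initial segments. Taking $S=\{t:y_t=0\}$ shows that

$$\alpha\sigma+cr\ge\sum_{t=1}^n q_t(1-y_t)$$

is valid for $X^{\mathrm I}$. It is tight at $(\sigma,r,\mathbf 1-e_{S_j})$ whenever $(\sigma,r)$ is a minimizer over $P_{S_j}$. This inequality is a positive combination of facet-defining inequalities, each tight at all these points. At least one of them has $c'_1>0$. □

In the next construction the optimal $\sigma$ increases along the chain $S_1\subseteq\dots\subseteq S_J$. At each stage $\sigma_1$ is free to move slightly, and this imposes one equation on the facet.

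**Lemma 6.** *Let $m\ge2$. Let $A$ be a $J\times N$ 0/1 matrix for which there are nonempty intervals $I_t\subseteq[J]$ and points $p_t,z_j\in\mathbb R^{m-1}$ such that*

$$A_{jt}=1\iff j\in I_t\ \text{ and }\ p_t\le z_j .$$

*Suppose that $Ac=\alpha_1\mathbf 1$, with $c\ge\mathbf 0$ and $c_1>0$. Then there is an intersection set with parameters $m$ and $n=N+J$ having a facet with $c'_1>0$ and $A(c'_1,\dots,c'_N)^\top=\alpha'_1\mathbf 1$. Moreover, $Db$ is integral for some $D\le(n+1)^2$.*

*Proof.* Index the coordinates of the points by $k=2,\dots,m$. In each coordinate replace the values by their ranks, with the $p_t$ first in case of ties. Then all values lie in $[n]$ and $p_{tk}\ne z_{jk}$. Put $p_{t1}=z_{j1}=0$ and define

$$\begin{aligned}
\sigma^j_k&=(n+1)j+z_{jk}, && k\in[m],\ j\in[J],\\
b_{kt}&=(n+1)\max I_t+1+p_{tk}, && k\in[m],\ t\in[N],\\
b_{1,N+j}&=0,\quad b_{k,N+j}=\sigma^j_k, && k\ge2,\ j\in[J].
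\end{aligned}$$

At the end we divide $b$ by $D=(n+1)(J+1)$. This makes all its entries at most 1 and only rescales the polyhedra $P_S$.

Let $\Gamma=\sum_{t\le N}c_t$. Set $\alpha_k=\Gamma$ for $k\ge2$ and $c_{N+j}=(m-1)\Gamma$ for $j\in[J]$. Let

$$S_j=\{t\le N:\min I_t\le j\}\cup\{N+1,\dots,N+j\}.$$

Minimizing over $P_{S_j}$ amounts to minimizing the convex function

$$\psi(\sigma)=\alpha\sigma+\sum_{t\in S_j}c_t\,r_t(\sigma),\qquad r_t(\sigma)=\max\{0,\max_k(b_{kt}-\sigma_k)\}.$$

Consider $\sigma=\sigma^j+\delta$ with $\delta$ small. The indices $t\in S_j$ are of four types.

1. If $t\le N$ and $\max I_t<j$, or if $N<t<N+j$, then $r_t(\sigma)=0$.
2. If $t\le N$ and $A_{jt}=1$, then $r_t(\sigma)=b_{1t}-\sigma_1$.
3. If $t\le N$, $j\in I_t$ and $A_{jt}=0$, then $r_t(\sigma)=\max_{k\ge2}(b_{kt}-\sigma_k)$.
4. If $t=N+j$, then $r_t(\sigma)=\delta^-$, where $\delta^-=\max\{0,-\delta_2,\dots,-\delta_m\}$.

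In $\psi(\sigma^j+\delta)-\psi(\sigma^j)$ the terms in $\delta_1$ cancel, because $\sum_tA_{jt}c_t=\alpha_1$. With $\delta^+=\max\{0,\delta_2,\dots,\delta_m\}$, the remaining terms add up to at least

$$\Gamma\big(\delta^+-(m-1)\delta^-\big)-\Gamma\delta^++(m-1)\Gamma\delta^-=0 .$$

So $\sigma^j$ is a local, hence global, minimizer. The same holds for $\sigma^j+\delta_1e_1$ when $\delta_1$ is small. Between these two minimizers, $r_t$ decreases by $\delta_1$ if $t$ is of type 2 and is otherwise unchanged. Lemma 5 now gives a facet with $\alpha'_1=\sum_tA_{jt}c'_t$ for every $j$. □

Define the *$m$-cost* of an integer matrix $G$, or of the system $G\xi=\mathbf 0$, as follows. Write $G=\sum_l\pm M_l$ with $m$-dominance matrices $M_l$, and count the nonzero rows and columns of all the $M_l$. The $m$-cost is the least possible total. It is subadditive, and a single entry $\pm1$ costs 2.

**Proposition 7.** *Let $m\ge2$. If a system of $m$-cost $\kappa$ defines $a$, then $a$ occurs in an intersection set with parameters $m$ and $n=\mathcal O(\kappa+p)$, with $Db$ integral for some $D\le(n+1)^2$.*

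*Proof.* Splitting variables at most doubles the cost, so assume that there is a nonnegative solution beginning with $a$. Discard the variables beyond the first $p$ that appear in no equation.

Introduce variables $w^l=M_l\xi$, one for each nonzero row of $M_l$. Each original equation now says that two sums of $w$-variables are equal, and we set both sums equal to one new variable. This gives an equivalent system, still with a nonnegative solution, made of *blocks* $w=Mv$. In each block, $M$ is an $m$-dominance matrix and $v,w$ are disjoint lists of distinct variables. The blocks have $\mathcal O(\kappa)$ rows and columns in total.

We construct a matrix $A$ as in Lemma 6. Say that column $t$ is *alive* in the rows of $I_t$ and is *located* at $p_t$, and call $z_j$ the *query* of row $j$. All points will lie in $[0,4]^{m-1}$.

The rows come in consecutive pairs, called *rounds*. Each round has a slack column, located at $\mathbf 0$ and alive only in that round. The equations $Ac=\alpha_1\mathbf 1$ force the two rows of a round to have equal sums over the other columns. Conversely, any nonnegative values with this property extend to a nonnegative solution when $\alpha_1$ is large.

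At every time, each variable is represented by one live column, initially located at $4\cdot\mathbf 1$. The initial columns of the first $p$ variables are numbered $1,\dots,p$.

To *move* a variable, use a round with both queries equal to $4\cdot\mathbf 1$. The current column of the variable ends at the first row, and a new column at the desired location starts at the second row. The round says precisely that these two columns have the same value.

We treat the blocks $w=Mv$ one after another. Rescale the first $m-1$ coordinates of the points representing $M$ into $[2,3]$. Scan the rows and columns of $M$ in increasing order of the last coordinate, with columns first in case of ties. At column $t$, move $v_t$ to the first $m-1$ coordinates of its point. At row $i$, perform four rounds.

1. The first query is given by the first $m-1$ coordinates of the point of row $i$, and the second query is $\mathbf 0$. A temporary column located at $\mathbf 0$ starts at the second row. Its value is forced to be $(Mv)_i$.
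2. Move $w_i$ to $\mathbf 1$.
3. Use the queries $\mathbf 0$ and $\mathbf 1$, with the temporary column ending at the first row. This forces $w_i=(Mv)_i$.
4. Move $w_i$ back to $4\cdot\mathbf 1$.

After the scan, move all of $v$ back to $4\cdot\mathbf 1$.

The rounds impose exactly the equations of the blocks, and $A$ has $\mathcal O(\kappa+p)$ rows and columns. In the facet given by Lemma 6, the coefficients of the initial columns solve the system and $c'_1>0$. Hence $(c'_1,\dots,c'_p)$ is a positive multiple of $a$. □

## 4 Intersection Sets with Large Coefficients

### 4.1 Simultaneous Multiplication

Fix an integer $\ell\ge2$ and let $\omega=\ell^\ell$. The grid $[\ell]^\ell$ has $\omega$ points and $\omega$ axis-parallel lines. We denote a line by $(i,u)$, where $i$ is its direction and $u=(u_j)_{j\ne i}$ lists its fixed coordinates. Call it *inner* if no $u_j$ equals $\ell$. The number of inner lines is

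$$f=\ell(\ell-1)^{\ell-1}\ge\omega/e .$$

We use three matrices whose rows are indexed by the lines.

- $L$ is the line–point incidence matrix.
- $E$ consists of the columns of the identity matrix that correspond to inner lines.
- $U$ has its columns indexed by lines. The row of an inner line is the corresponding unit vector. For any other line $(i,u)$, let $j$ be the first index with $u_j=\ell$. Its row is the incidence vector of the $\ell$ lines $(i,u')$ such that $u'$ agrees with $u$ outside $j$.

The planar representation of $L$ below is a standard device in range searching [3, 13].

**Lemma 8.** *The matrices $L$, $E$ and $U$ are rectangle matrices, $U$ is nonsingular, and*

$$E^\top LL^\top U^{-1}E=\ell I_f . \tag{6}$$

*Proof.* Map each grid point to its two lexicographic ranks, reading the coordinates from left to right and from right to left. Fixing the coordinates before $i$ gives an interval in the first order, and fixing those after $i$ gives an interval in the second. So each line is cut out by a rectangle, and so is each single point. This proves the claim for $L$.

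The matrix $U$ has one diagonal block for each direction. The rows of a block are points and lines of $[\ell]^{\ell-1}$, and we can represent the blocks in disjoint parts of the plane. The claim for $E$ is clear. If the lines are ordered by their number of fixed coordinates equal to $\ell$, then $U$ is triangular with unit diagonal.

Now fix an inner line $(i,u)$. Let $\chi_j:[\ell]\to\{0,\pm1\}$ equal $1$ at $u_j$, $-1$ at $\ell$, and $0$ elsewhere. Define a vector $g$ on the lines by

$$g(i,u')=\prod_{j\ne i}\chi_j(u'_j),$$

with $g=0$ on lines of other directions. Among the inner lines, $g$ is nonzero only at $(i,u)$, where it equals 1. Since each $\chi_j$ sums to zero, $Ug$ is the unit vector of $(i,u)$. Thus $g$ is the column of $U^{-1}E$ indexed by $(i,u)$.

The vector $L^\top g$ takes the value $\prod_{j\ne i}\chi_j(v_j)$ at the point $v$. It is constant along lines of direction $i$ and sums to zero along all other lines. Hence $LL^\top g=\ell g$, and (6) follows. □

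Identity (6) multiplies $f$ numbers by $\ell$ with 2-cost $\mathcal O(f)$. For larger $m$ we take Kronecker powers. We first make all the matrices square, since otherwise the ratio $\omega/f$ would also be raised to a power.

**Lemma 9.** *Let $\ell\ge2$ and $s\ge1$. Suppose that either $s=1$ and $m\ge2$, or $m\ge36s$. Then there are an integer $N$ with $\ell^s\le N\le\ell^{2\ell s}$ and a homogeneous system of $m$-cost $\mathcal O(N)$ whose solution space projects onto*

$$\{(x,x')\in\mathbb R^N\times\mathbb R^N:\ x'_i=\Lambda_ix_i,\ 1\le i\le N\}.$$

*The $\Lambda_i$ are integers between $1$ and $\ell^s$, and at least $N/13$ of them are at least $\ell^{s/14}$. The implied constant is absolute.*

*Proof.* Put

$$V=\begin{pmatrix}U&0\\L^\top&I\end{pmatrix},\qquad Y=\begin{pmatrix}0&E^\top L\end{pmatrix},\qquad Z=\begin{pmatrix}E\\0\end{pmatrix}.$$

By (6), $YV^{-1}Z=-\ell I_f$. Consider the following square matrices of order $f+2\omega$:

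$$M_1=\begin{pmatrix}I&Y\\0&V\end{pmatrix},\quad M_2=\begin{pmatrix}0&Y\\Z&V\end{pmatrix},\quad M_3=\begin{pmatrix}I&0\\Z&V\end{pmatrix},\quad M_4=\begin{pmatrix}I&0\\0&V\end{pmatrix}.$$

Multiplying out gives $M_2=M_1\,\mathrm{diag}(\ell I_f,V^{-1})\,M_3$. Therefore

$$M_1^{-1}M_2M_3^{-1}M_4=\mathrm{diag}(\ell I_f,I_{2\omega}).$$

Let $N=(f+2\omega)^s$, so that $\ell^s\le N\le(3\omega)^s\le\ell^{2\ell s}$. The system

$$M_3^{\otimes s}g=M_4^{\otimes s}x,\qquad M_1^{\otimes s}x'=M_2^{\otimes s}g$$

has a solution $g$ exactly when $x'=\mathrm{diag}(\ell I_f,I_{2\omega})^{\otimes s}x$.

Each $M_i$ is a $3\times3$ block matrix whose blocks are rectangle matrices or their transposes. By Remark 2, $M_i$ has 2-cost $\mathcal O(f+2\omega)$, and $M_i^{\otimes s}$ is a $36s$-dominance matrix of order $N$. So the $m$-cost is $\mathcal O(N)$ in both cases.

Finally, the numbers $\log_\ell\Lambda_i$ lie in $[0,s]$ and have average $sf/(f+2\omega)\ge s/7$. If a fraction $\rho$ of them is at least $s/14$, then $\rho+(1-\rho)/14\ge1/7$. Thus $\rho\ge1/13$. □

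### 4.2 The Lower Bound

We now chain the multiplications by Horner's rule. Write $\langle a\rangle=\sum_{i=1}^p\log a_i$.

**Lemma 10.** *Let $1<B\le N$ and $h\ge p+\langle a\rangle/\log B$. Suppose that the solution space of a homogeneous system projects onto $\{(x,x'):x'_i=\Lambda_ix_i,\ 1\le i\le h\}$, where the $\Lambda_i$ are integers in $[B,N]$. Then one can obtain a system defining $a$ by adding variables and equations with $\mathcal O(h+N)$ nonzero coefficients, all $\pm1$.*

*Proof.* Add a variable $\upsilon$ and the equations $\tau_0=0$ and $\tau_j=\tau_{j-1}+\upsilon$ for $1\le j<N$.

For each entry $a_l$, reserve its own $h'=\lfloor\log a_l/\log B\rfloor+1$ pairs $(x_i,x'_i)$, and number them $1,\dots,h'$. The product of their multipliers exceeds $a_l$, so

$$a_l=d_1+\Lambda_1\big(d_2+\Lambda_2(\cdots+\Lambda_{h'-1}d_{h'})\big)$$

with integers $0\le d_i<\Lambda_i$. Add the equations

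$$\xi_l=\tau_{d_1}+x'_1,\qquad x_i=\tau_{d_{i+1}}+x'_{i+1}\ \ (1\le i<h'),\qquad x_{h'}=0 .$$

The resulting system is solvable for every $\upsilon$, and every solution has $\xi_l=a_l\upsilon$. Take $\xi_1,\dots,\xi_p$ as the first variables. □

**Theorem 11.** *There are absolute constants $\varepsilon>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $2\le m\le n$. Every vector $a$ of $p$ positive integers with*

$$p+\langle a\rangle/\lambda\le\varepsilon n$$

*occurs in an intersection set with parameters $m,n$ and with $Db$ integral for some $D\le(n+1)^2$. Consequently $\log\Delta(m,n)=\Theta(n\lambda)$.*

*Proof.* Assume $\log n\ge36$ and put

$$m'=\min\{m,\log n\},\qquad s=\max\{1,\lfloor m'/36\rfloor\},\qquad\ell=\Big\lfloor\tfrac12\sqrt{(\log n)/s}\Big\rfloor .$$

Then $m'/72\le s\le m'$ and $\ell\ge3$, and Lemma 9 applies. It gives $N\le\sqrt n$, because $\log N\le2\ell^2s\le\frac12\log n$. Also $1+(\log n)/m'\le1+16\ell^2\le\ell^5$, so

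$$\lambda\le2m'\log\Big(1+\frac{\log n}{m'}\Big)\le720\,s\log\ell .$$

Let $B=\ell^{s/14}$, so that $\log B=\Omega(\lambda)$, and let $h=\lceil p+\langle a\rangle/\log B\rceil$. Take $\lceil13h/N\rceil$ disjoint copies of the system of Lemma 9. They provide at least $h$ multipliers in $[B,N]$. By Lemma 10, $a$ is defined by a system of $m$-cost

$$\mathcal O(h+N)=\mathcal O(\varepsilon n+\sqrt n).$$

If $\varepsilon$ is small and $n$ is large, Proposition 7 gives an intersection set with at most $n$ indices $t$ in which $a$ occurs. We complete $b$ with zero columns.

The choice $a=(1,2^{\lfloor\varepsilon n\lambda/2\rfloor})$ gives a facet with $c_2/c_1=2^{\Omega(n\lambda)}$. The matching upper bound is Theorem 4. □

**Corollary 12.** *For every fixed $m\ge2$, $\Delta(m,n)=(\log n)^{\Theta(n)}$ as $n\to\infty$.*

## 5 Intersection Sets with Few Fractional Parts

We now restrict $D$ instead of $m$. A homogeneous system with coefficients in $\{0,\pm1\}$ is *$C$-colored* if each equation has a color in $[C]$ and no variable appears in two equations of the same color.

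**Proposition 13.** *Let $3\le C\le D$. If a $C$-colored system with $N$ variables and $J$ equations defines $a$, then $a$ occurs in an intersection set with $m+n=\mathcal O(N+J+C)$ and $Db$ integral.*

*Proof.* Splitting variables preserves the coloring, so let $\xi\ge\mathbf 0$ be a solution beginning with $a$. Write equation $i$ as $\xi(T_i)=\xi(T'_i)$, where $T_i,T'_i$ are disjoint and $\xi(T)=\sum_{t\in T}\xi_t$.

We build a bipartite graph whose nodes index the variables $r$ and $\sigma$. The *$r$-nodes* are the variables of the system and one node $w_i$ for each equation. The *$\sigma$-nodes* are two nodes $k_i,k'_i$ for each equation and a *guard* $g_t$ for each $r$-node $t$. Join $k_i$ to $T_i\cup\{w_i\}$, join $k'_i$ to $T'_i\cup\{w_i\}$, and join $g_t$ to $t$. Set $c_t=\xi_t$ for the variables of the system, and

$$c_{w_i}=\alpha_{k_i}=\alpha_{k'_i}=\xi(T_i),\qquad\alpha_{g_t}=c_t .$$

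For each $z\in[C]$ we have two *stages*, $2z-1$ and $2z$, each with a family of *stars*. Colors are read modulo $C$, so that $z$, $z-1$ and $z-2$ are distinct colors.

- At stage $2z-1$ the stars are $\{k_i,w_i\}$ for $i$ of color $z-1$, and $\{k'_i,w_i\}$ for $i$ of color $z-2$.
- At stage $2z$ the stars are $\{k_i\}\cup T_i$ and $\{k'_i\}\cup T'_i$ for $i$ of color $z$.

The stars of a stage are disjoint, and no edge joins two of them. Each star $\{k\}\cup T$ satisfies $\alpha_k=c(T)$.

At stage $j\in\{2z-1,2z\}$ we give each node $v$ a position $x^j_v$. Nodes in a star of that stage have position $z-\frac12$, and the guard $g_t$ has position $\lceil x^j_t\rceil$. The remaining nodes have the following positions.

| | stage $2z-1$ | stage $2z$ |
|---|---|---|
| $k_i,\ k'_i$ | $z-1$ if $i$ has color $z$, otherwise $z$ | $z$ |
| $w_i$ | $z-1$ | $z$ if $i$ has color $z-1$ or $z-2$, otherwise $z-1$ |
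| variables of the system | $z-1$ | $z-1$ |

Positions are nondecreasing in $j$. We check that $x^j_k\ge x^j_t$ for every edge $kt$; this is clear for guards. At stage $2z-1$ the only $r$-nodes above $z-1$ are the $w_i$ in stars, and the corresponding $k_i,k'_i$ are at $z-\frac12$ or $z$. At stage $2z$ the only nodes $k_i,k'_i$ below $z$ have color $z$, and their neighbors are at $z-\frac12$ or $z-1$.

For a $\sigma$-node $k$ and an $r$-node $t$, set $b_{kt}=C$ if $kt$ is an edge and $b_{kt}=0$ otherwise. For each stage $j$ add one more index $t=\pi_j$, with

$$b_{k\pi_j}=\lfloor x^j_k\rfloor,\qquad c_{\pi_j}=\textstyle\sum_k\alpha_k .$$

At the end we divide $b$ by $D$, so that Lemma 5 applies. Let $S_j$ consist of all $r$-nodes and $\pi_1,\dots,\pi_j$. The point

$$\sigma_k=x^j_k,\qquad r_t=C-x^j_t\ \text{ for each $r$-node } t,\qquad r_{\pi_1}=\dots=r_{\pi_{2C}}=0$$

belongs to $P_{S_j}$. It minimizes $\alpha\sigma+cr$, because this function is a nonnegative combination of the left-hand sides of the following tight constraints:

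1. For each $r$-node $t$, take $\sigma_k+r_t\ge C$ with multiplier $c_t$. Here $k$ is the $\sigma$-node of the star containing $t$, or $k=g_t$ if $t$ is in no star.
2. For each $\sigma$-node $k$ that is in no star and was not used in 1, take $\sigma_k+r_{\pi_j}\ge\lfloor x^j_k\rfloor$ with multiplier $\alpha_k$.
3. Take the bounds $r_{\pi_l}\ge0$ with the remaining weights.

For a star $\{k\}\cup T$ of stage $j$, increase $\sigma_k$ by $\frac12$ and decrease $r_t$ by $\frac12$ for $t\in T$. The new point is feasible, since the neighbors of $T$ outside the star have integer positions and $r_t\ge\frac12$ for $t\in T$. It has the same cost.

Lemma 5 therefore gives a facet with $c'_1>0$ and $\alpha'_k=c'(T)$ for every star of every stage. For each equation $i$ we obtain

$$c'(T_i)=\alpha'_{k_i}=c'_{w_i}=\alpha'_{k'_i}=c'(T'_i).$$

So $c'$ solves the system, and $(c'_1,\dots,c'_p)$ is a positive multiple of $a$. □

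**Theorem 14.** *There are absolute constants $\varepsilon>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $3\le D\le n$. Every vector $a$ of $p$ positive integers with*

$$p+\langle a\rangle/\log D\le\varepsilon n$$

*occurs in an intersection set with $m=n$ and $Db$ integral. Consequently $\log\Delta_D(n)=\Theta(n\log D)$.*

*Proof.* Assume $n\ge49$. If $D\ge7$, let $B$ be the largest power of two with $2B+3\le\min\{D,\sqrt n\}$. If $D<7$, let $B=2$. In both cases $\log B=\Omega(\log D)$.

The Sylvester–Hadamard matrix $R$ of order $B$ has entries $\pm1$ and satisfies $R^2=BI$. Thus the $2B$ equations $g=Rx$, $x'=Rg$ multiply $B$ numbers by $B$. Put $h=\lceil p+\langle a\rangle/\log B\rceil$, take $\lceil h/B\rceil$ disjoint copies of these equations, and apply Lemma 10 with $N=B$.

Call the equations added by Lemma 10 *sparse*. If $D<7$, call all equations sparse. In either case the sparse equations have $\mathcal O(h+B)$ nonzero coefficients.

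Replace each occurrence of a variable in a sparse equation by a new copy. Link each variable and its copies by a path of equalities, colored alternately 1 and 2. The sparse equations now have disjoint supports, and we give them color 3. If $D\ge7$, give the $2B$ equations in each copy of the Hadamard system the colors $4,\dots,2B+3$.

The resulting system defines $a$, uses at most $D$ colors, and has $\mathcal O(h+B)=\mathcal O(\varepsilon n+\sqrt n)$ variables, equations and colors. The first statement follows from Proposition 13 after completing $b$ with zeros.

The choice $a=(1,D^{\lfloor\varepsilon n/2\rfloor})$ gives the lower bound on $\Delta_D(n)$, and Theorem 4 gives $\Delta_D(n)\le D^{2n-1}$. □
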